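# The greatest entropy of an invariant measure on a class of countable structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a finite relational language of maximum arity $k\ge2$, and let $\varphi$ be a sentence of $\mathcal L_{\omega_1,\omega}(L)$ whose models on $\mathbb N$ carry a permutation-invariant probability measure. We prove a variational principle for such measures. The supremum of the leading coefficients of their entropy functions equals the exponential growth rate, at scale $\binom nk$, of the number of models that can differ only within an $n$-element set. Only models with trivial definable closure, for a sufficiently large countable fragment, are counted. In particular, a countably infinite graph arises almost surely from a graphon that is not random-free if and only if it has trivial definable closure and is isomorphic to a graph obtained from it by adding one edge.

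We also show that the supremum of the entropies on $n$ points of the ergodic measures has order $n\log\pi(n)$, where $\pi$ counts quantifier-free $1$-types in the same models. For a single structure with trivial definable closure and $k=2$, the best bound on the entropy functions of its ergodic measures is one of $O(n)$, $o(n\log n)$, $O(n\log n)$, $o(n^2)$ and $O(n^2)$, and we determine which.

## 1. Introduction

Shannon entropy measures the information needed to describe a random object. Consider a random structure on $\mathbb N$ whose distribution $\mu$ is invariant under all permutations of $\mathbb N$. Its *entropy function* $\operatorname{Ent}(\mu)$ records the entropy of the substructure on the first $n$ points. Such an *invariant measure* may be concentrated on the models of a theory, or even on the copies of one structure. This paper asks how large the entropy function can be under such a constraint. Throughout, the language is finite and relational, of maximum arity $k\ge2$.

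Ackerman, Freer and Patel [AFP18], extending work of Aldous [Ald85] and Janson [Jan13], showed that the *leading coefficient*
$$C(\mu):=\lim_{n\to\infty}\operatorname{Ent}(\mu)(n)\Big/\binom nk$$
exists. For the measure given by a graphon, $C(\mu)=0$ exactly when the graphon is *random-free*, that is, $\{0,1\}$-valued almost everywhere. The entropy function can then still grow arbitrarily fast within $o(n^2)$ [HN13], and similarly in higher arity [AFP18].

Much is known for hereditary classes of graphs. Hatami, Janson and Szegedy [HJS18] proved that the largest leading coefficient on such a class equals the exponential growth rate of the number of its finite members. By [Ale92] and [BT97], this rate has the form $1-1/r$. Lovász and Szegedy [LS10] characterized the classes whose limits are all random-free, and Hatami and Norine [HN13] bounded the entropy functions of those limits by $O(n\log n)$.

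Hereditary classes correspond to closed invariant sets of structures. For other invariant Borel sets, counting finite substructures gives the wrong answer. The Henson triangle-free graph contains every finite bipartite graph, yet Petrov and Vershik [PV10] showed that it arises only from random-free graphons. The invariant Borel sets that carry an invariant measure were characterized in [AFP16] and [AFP17] in terms of *trivial definable closure*. The measures built there all have $C(\mu)=0$, so these results do not say which sets carry a measure with $C(\mu)>0$.

Section 2 gives the form of their construction that we need. Section 3 contains the main result, Theorem 3.5. Let $\varphi$ be an infinitary sentence admitting an invariant measure, and let $\mathcal K$ be the class of its countably infinite models with trivial definable closure for a sufficiently large countable fragment. Let $\operatorname{mod}_{\mathcal K}(n)$ be the largest number of members of $\mathcal K$ that differ only within one $n$-element set. Then
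$$\sup\{C(\mu):\mu\text{ is concentrated on }\varphi\}=\lim_{n\to\infty}\frac{\log\operatorname{mod}_{\mathcal K}(n)}{\binom nk}.$$
A single change on a single $k$-element set already makes both sides positive. For graphs, the supremum is always of the form $1-1/r$. The statement is analogous to the link between entropy and homoclinic points in algebraic dynamics [LiS99].

Section 4 treats all scales of growth, for ergodic measures. Let $\pi_{\mathcal K}(n)$ be the largest number of quantifier-free $1$-types realized over $n$ points in a member of $\mathcal K$. Theorem 4.3 shows that the supremum of $\operatorname{Ent}(\mu)(n)$ has order $n\log\pi_{\mathcal K}(n)$. This extends the $O(n\log n)$ bound of [HN13] to every arity and gives a matching lower bound, in which the measure may depend on $n$. Theorem 4.4 shows how nearly one measure can attain it.

Finally, Section 5 divides the structures with trivial definable closure into five classes according to the entropy of their ergodic measures. For $k=2$ this determines the greatest order of growth. For $k=3$ we show that every exponent strictly between $2$ and $3$ also occurs.

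### 1.1. Preliminaries

*Throughout, $L$ is a finite relational language whose symbols have positive arity, and $k\ge2$ is its maximum arity.*

Write $[n]=\{0,\dots,n-1\}$. Logarithms are to base $2$. We write $H(\cdot\mid\cdot)$ for averaged conditional entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. If $G$ is a random $L$-structure on $\mathbb N$ with invariant distribution $\mu$, then $G_n$ is its restriction to $[n]$, and $\operatorname{Ent}(\mu)(n)=H(G_n)$.

For a structure $M$ and a finite nonempty $S\subseteq M$, let $M\langle S\rangle$ list the truth values of the relations on the tuples whose set of entries is exactly $S$. When $|S|=k$, call it the **top type** of $M$ at $S$. In a graph, the top type of a pair says whether it is an edge.

We use two known results.

**Theorem 1.1** (Aldous–Hoover–Kallenberg; see [Kal05, Theorem 7.22 and Lemma 7.35]). *Let $\zeta_T$, for $T\subseteq\mathbb N$ with $|T|\le k$, be independent uniform random variables. Every invariant measure is the distribution of a structure $G$, depending equivariantly on these variables, in which each $G\langle S\rangle$ is a measurable function of $(\zeta_T)_{T\subseteq S}$. The measure is ergodic if and only if it has such a representation not using $\zeta_\emptyset$, if and only if restrictions of $G$ to disjoint sets are independent.*

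**Theorem 1.2** ([AFP18, Theorem 2.7]). *For every invariant measure $\mu$ and every such representation,*
$$C(\mu)=H\bigl(G\langle[k]\rangle\bigm|(\zeta_T)_{T\subsetneq[k]}\bigr).$$

The cited theorem concerns the top types alone. The other atomic facts on $[n]$ number $O(n^{k-1})$, so they do not affect the limit.

### 1.2. Trivial definable closure

Formulas of $\mathcal L_{\omega_1,\omega}(L)$ are built using $\neg$, countable $\bigwedge$ and $\exists$. They have finitely many free variables, and we rename bound variables as needed. The invariant Borel sets of structures on $\mathbb N$ are exactly the sets of models of sentences [Kec95, Theorem 16.8]. In particular, each isomorphism class is defined by its Scott sentence.

A **countable fragment** is a countable set $\mathcal F$ of formulas that contains the atomic formulas and is closed under subformulas, substitution of variables, $\neg$, finite conjunction and $\exists$. Write $N\prec_{\mathcal F}M$ if $N$ is a substructure of $M$ and the inclusion preserves all formulas in $\mathcal F$.

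**Definition 1.3.** A structure $M$ has **trivial $\mathcal F$-definable closure** if, for every $\psi\in\mathcal F$ and tuple $\bar b$, the formula $\psi(x,\bar b)$ has either no solutions outside $\bar b$ or infinitely many. It has **trivial definable closure** if the pointwise stabilizer in $\operatorname{Aut}(M)$ of each finite set has only infinite orbits outside that set.

These agree with the definitions in [AFP16] and [AFP17], since naming elements cuts a finite set down to a singleton. The second property implies the first for every $\mathcal F$. The first is expressed by a set of sentences of $\mathcal F$. The next two lemmas are standard.

**Lemma 1.4.** *If $M$ has trivial $\mathcal F$-definable closure and $D\subseteq M$ is finite, then $M\setminus D\prec_{\mathcal F}M$.*

*Proof.* Let $\bar b$ be a tuple from $M\setminus D$, and suppose $\psi(x,\bar b)$ has a solution. Then it has one in $\bar b$, or it has infinitely many. In both cases it has one outside $D$, so the Tarski–Vaught test applies. ∎

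**Lemma 1.5.** *For every invariant measure and countable fragment $\mathcal F$, almost every structure has trivial $\mathcal F$-definable closure.*

*Proof.* For fixed $\psi$ and $\bar b$, the truth values of $\psi(a,\bar b)$ for $a\notin\bar b$ are exchangeable. By de Finetti's theorem, almost surely none or infinitely many are true. There are countably many choices of $\psi$ and $\bar b$. ∎

## 2. Invariant measures sampled from a topological structure

The construction in this section is a variant of those in [PV10], [AFP16], [AFNP16] and [AFP17]. We give the proof because we need the original structure to lie inside the new one. This lets us put nearly all the mass close to a prescribed finite set.

**Proposition 2.1.** *Let $\mathcal F$ be a countable fragment, and let $M$ be countably infinite with trivial $\mathcal F$-definable closure. There is an $L$-structure $\mathbb B$ on a Polish space $X$ without isolated points, containing $M$ as a dense substructure, such that:*

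*(a) the truth value in $\mathbb B$ of each formula of $\mathcal F$ is locally constant on injective tuples;*

*(b) every dense subset of $X$ induces an $\mathcal F$-elementary substructure of $\mathbb B$.*

*Proof.* We first describe how to *duplicate* a finite $V\subseteq M$ for a finite $\Delta\subseteq\mathcal F$. Treat the elements $v\in V$ in turn, and let $U$ consist of $V$ and the copies chosen so far. Choose $v'\notin U$ so that the map on $U$ sending $v$ to $v'$ and fixing the other points preserves the truth values of all formulas in $\Delta$. This requirement is one formula of $\mathcal F$ with parameters in $U\setminus\{v\}$. It holds of $v$, so it has infinitely many solutions. Composing these maps in order gives:

$(*)$ every map $f$ on $V$ with $f(v)\in\{v,v'\}$ for all $v$ preserves the truth values of the formulas in $\Delta$.

Enumerate $M$ and $\mathcal F$, and put $V_0=\Delta_0=\emptyset$. At stage $s$, duplicate $V_s$ for $\Delta_s$, and let $V_s^+$ consist of $V_s$ and its copies. Choose finite sets $V_{s+1}\supseteq V_s^+$ and $\Delta_{s+1}\supseteq\Delta_s$ containing the $s$th elements of $M$ and $\mathcal F$. Require also, for every tuple $\bar v$ from $V_s^+$:

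1. if $\exists y\,\theta\in\Delta_s$ holds of $\bar v$, then $\theta\in\Delta_{s+1}$ and $V_{s+1}$ contains a witness;
2. if $\bigwedge_i\theta_i\in\Delta_s$ fails of $\bar v$, then $\Delta_{s+1}$ contains a conjunct that fails of $\bar v$.

Form a forest whose level $s$ is a copy of $V_s$, in which the children of $v$ are $v$ and $v'$. Let $X$ be the space of maximal branches. It is a countable disjoint union of Cantor sets. Write $x_s$ for the node of a branch $x$ at level $s$.

Call $s$ *large* for a formula $\psi$ and a tuple of branches $\bar x$ if $\psi\in\Delta_s$, all entries of $\bar x$ have begun by level $s$, and distinct entries have separated by level $s$. By $(*)$, the truth value of $\psi(\bar x_s)$ in $M$ is the same for all large $s$. Denote it by $\psi^*(\bar x)$, and define $\mathbb B$ by these values on atomic formulas.

We show by induction on $\psi\in\mathcal F$ that $\mathbb B\models\psi(\bar x)$ exactly when $\psi^*(\bar x)$ holds. Negation is immediate.

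Let $\psi=\bigwedge_i\theta_i$. If $\psi^*(\bar x)$ holds, so does every $\theta_i^*(\bar x)$. If it fails, take $s$ large. By (2), some $\theta_i\in\Delta_{s+1}$ fails of $\bar x_{s+1}$, so $\theta_i^*(\bar x)$ fails.

Let $\psi=\exists y\,\theta$. Clearly $\theta^*(\bar x,y)$ implies $\psi^*(\bar x)$. Conversely, suppose $\psi^*(\bar x)$ holds, and take $s$ large. By (1), there is a witness $w\in V_{s+1}$ for $\bar x_{s+1}$. Choose a branch $y$ through $w$, taking an entry of $\bar x$ if one passes through $w$. Then $s+1$ is large for $\theta$ and $(\bar x,y)$, so $\theta^*(\bar x,y)$ holds.

For injective $\bar x$ and large $s$, the value $\psi^*(\bar x)$ depends only on $\bar x_s$, which proves (a). Identifying each $a\in M$ with the branch eventually equal to $a$ embeds $M$ densely in $\mathbb B$. Finally, by (a), a formula $\psi(x,\bar b)$ with a solution outside $\bar b$ has a nonempty open set of solutions. The Tarski–Vaught test gives (b). ∎

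Call a Borel probability measure $\nu$ on $X$ **admissible** if it is nonatomic and has full support. Every nonatomic measure of total mass less than $1$ is dominated by an admissible one.

Let $x_0,x_1,\dots$ be independent with admissible distribution $\nu$, and let $G(\nu)$ be the structure they induce on $\mathbb N$. Almost surely the points are distinct and dense, so $i\mapsto x_i$ is an $\mathcal F$-elementary embedding into $\mathbb B$. Hence the distribution of $G(\nu)$ is an ergodic invariant measure concentrated on the $\mathcal F$-theory of $M$. Its leading coefficient is $0$ by Theorem 1.2.

## 3. Invariant measures arising from free top types

*For the rest of the paper, fix a sentence $\varphi$ of $\mathcal L_{\omega_1,\omega}(L)$.*

To obtain a positive leading coefficient, we must change infinitely many top types at random without leaving the models of $\varphi$. Under trivial definable closure, a change at one $k$-set is invisible to every tuple not containing that set. We show that such changes can be made independently of one another, and then that almost every way of making all of them preserves $\varphi$.

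Once a $k$-set $S$ is enumerated as $\bar a$, its possible top types form a fixed finite set. Let $M[\bar a\mapsto u]$ be the result of changing the top type at $S$ to $u$. Its relations are uniformly quantifier-free definable in $M$ from $\bar a$. Substituting these definitions into a formula $\psi(\bar z)$ gives a formula $\psi^u(\bar z;\bar y)$ with
$$M\models\psi^u(\bar c;\bar a)\iff M[\bar a\mapsto u]\models\psi(\bar c).$$
Fix a countable fragment $\mathcal F_0$ that contains $\varphi$ and is closed under these operations.

**Definition 3.1.** The top type $u$ is **free** at $S$ in $M$ if $M$ and $M[\bar a\mapsto u]$ satisfy the same formulas of $\mathcal F_0$ at every tuple that omits an element of $S$, including the empty tuple. Let $\Lambda_M(S)$ be the set of top types free at $S$. It always contains $M\langle S\rangle$.

Freeness is expressed by the following conjunction of formulas of $\mathcal F_0$:
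$$\operatorname{free}_u(\bar y):=\bigwedge_{\psi\in\mathcal F_0}\forall\bar z\,\Bigl(\bar y\not\subseteq\bar z\to\bigl(\psi(\bar z)\leftrightarrow\psi^u(\bar z;\bar y)\bigr)\Bigr).$$

*For the rest of the paper, $\mathcal F$ is any countable fragment containing $\mathcal F_0$ and the formulas $\operatorname{free}_u$, and $\mathcal K$ is the class of countably infinite models of $\varphi$ with trivial $\mathcal F$-definable closure. We assume that $\mathcal K$ is nonempty.*

By Lemma 1.5 and Section 2, this assumption holds exactly when some invariant measure is concentrated on $\varphi$.

**Lemma 3.2.** *Suppose $M$ has trivial $\mathcal F_0$-definable closure, and $M'$ differs from $M$ only in its top types at distinct $k$-sets $S_1,\dots,S_t$.*

*(a) If $M'$ has trivial $\mathcal F_0$-definable closure, then $M'\langle S\rangle\in\Lambda_M(S)$ for every $k$-set $S$.*

*(b) Conversely, suppose $M'\langle S_i\rangle\in\Lambda_M(S_i)$ for each $i$. Then $M$ and $M'$ satisfy the same formulas of $\mathcal F_0$ at every tuple containing none of the sets $S_i$. In particular, $M'$ has trivial $\mathcal F_0$-definable closure, and $\Lambda_{M'}(S)=\Lambda_M(S)$ for every other $k$-set $S$.*

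*Proof.* (a) Put $D=(S_1\cup\dots\cup S_t)\setminus S$. The structures $M\setminus D$ and $M'\setminus D$ differ at most in their top types at $S$. Let $\bar c$ be a tuple outside $D$ that omits some $s\in S$. Then
$$M\setminus(D\cup\{s\})=M'\setminus(D\cup\{s\}),$$
and by Lemma 1.4 this structure is $\mathcal F_0$-elementary in both $M\setminus D$ and $M'\setminus D$. Hence $M'\langle S\rangle$ is free at $S$ in $M\setminus D$. Freeness is a conjunction of formulas of $\mathcal F_0$, and $M\setminus D\prec_{\mathcal F_0}M$. So it is also free in $M$.

(b) Make the change at $S_1$ first. It preserves the sentences of $\mathcal F_0$, and hence trivial $\mathcal F_0$-definable closure. It preserves freeness at every other $k$-set, since no other $k$-set contains $S_1$. Now use induction on $t$. ∎

The next lemma passes from finitely many changes to infinitely many. It is in the spirit of expansions by a generic predicate [CP98].

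**Lemma 3.3.** *Let $M\in\mathcal K$ and $\delta>0$. Independently for each $k$-set $S$, choose a random member of $\Lambda_M(S)$, equal to $M\langle S\rangle$ with probability at least $\delta$. Let $M^*$ be the result of making all these changes. Then $M^*\models\varphi$ almost surely.*

*Proof.* For finite $F\subseteq M$, let $M_F$ be the result of making only the changes at subsets of $F$. By Lemma 3.2(b), each $M_F$ has trivial $\mathcal F_0$-definable closure. By the same lemma, if $F\subseteq F'$, then $M_F$ and $M_{F'}$ satisfy the same formulas of $\mathcal F_0$ at tuples from $F$.

Fix $\theta\in\mathcal F_0$ and a tuple $\bar c$, and let $F$ be its set of entries. We claim that almost surely:

$(\dagger)$ if $M_F\models\exists y\,\theta(\bar c,y)$, then some witness $d$ satisfies $M_{F\cup\{d\}}=M_F$.

Condition on the choices inside $F$. If there is a witness in $F$, there is nothing to prove. Otherwise there are infinitely many witnesses $d\notin F$. The events $M_{F\cup\{d\}}=M_F$ involve disjoint families of $k$-sets, so they are independent. Each has probability at least $\delta^{\binom{|F|}{k-1}}$. Hence one of them occurs almost surely.

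Assume that $(\dagger)$ holds for all of the countably many pairs $(\theta,\bar c)$. We prove by induction on $\psi\in\mathcal F_0$ that, for every finite $F$ containing $\bar c$,
$$M^*\models\psi(\bar c)\iff M_F\models\psi(\bar c).$$
The right side does not depend on $F$. Atomic formulas, negations and conjunctions are immediate.

Let $\psi=\exists y\,\theta$, and let $F$ be the set of entries of $\bar c$. If $M^*\models\theta(\bar c,d)$, then $M_{F\cup\{d\}}\models\theta(\bar c,d)$ by induction, so $M_F\models\psi(\bar c)$. Conversely, if $M_F\models\psi(\bar c)$, take $d$ as in $(\dagger)$. Then $M_{F\cup\{d\}}\models\theta(\bar c,d)$, so $M^*\models\theta(\bar c,d)$ by induction.

Taking $\psi=\varphi$ and $F=\emptyset$ completes the proof. ∎

**Proposition 3.4.** *Let $M\in\mathcal K$, let $A\subseteq M$ have $n\ge k$ elements, and suppose*
$$0\le c<\frac{k!}{n^k}\sum_{S\subseteq A,\ |S|=k}\log|\Lambda_M(S)|.$$
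*Then some ergodic invariant measure concentrated on $\varphi$ has leading coefficient $c$.*

*Proof.* Take $\mathbb B\supseteq M$ from Proposition 2.1. The formulas $\operatorname{free}_u$ belong to $\mathcal F$. So there are disjoint open neighborhoods $U_a$ of the points $a\in A$ such that $|\Lambda_{\mathbb B}|$ is constantly $|\Lambda_M(S)|$ on $\prod_{a\in S}U_a$, for each $k$-set $S\subseteq A$. Choose an admissible $\nu$ with $\nu(U_a)\ge(1-\varepsilon)/n$ for all $a$. For small $\varepsilon$,
$$\int\log|\Lambda_{\mathbb B}|\,d\nu^k\ \ge\ (1-\varepsilon)^k\frac{k!}{n^k}\sum_S\log|\Lambda_M(S)|\ >\ c.$$

Sample $G=G(\nu)$, which almost surely lies in $\mathcal K$. Fix $p\in[0,1]$. Independently at each $k$-set $S$, with probability $p$ replace the top type by a uniformly random member of $\Lambda_G(S)$. Let $\mu_p$ be the distribution of the result. By Lemma 3.3, it is concentrated on $\varphi$.

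Since $G$ embeds $\mathcal F$-elementarily in $\mathbb B$, the set $\Lambda_G(S)$ is almost surely a Borel function of the points $(x_i)_{i\in S}$ alone. Thus $\mu_p$ is invariant and its restrictions to disjoint sets are independent, so it is ergodic.

By Theorem 1.2, $C(\mu_p)$ is the expected entropy of one new top type given its sample points. This is continuous in $p$. It equals $0$ at $p=0$ and the integral above at $p=1$, so it takes the value $c$. ∎

Let $\operatorname{mod}_{\mathcal K}(n)$ be the largest size of a family of members of $\mathcal K$, on a common underlying set, that agree on every tuple not contained in some fixed $n$-element set. This number is finite because $L$ is finite. We can now prove the main result.

**Theorem 3.5 (Variational principle).** *The limit*
$$e(\varphi):=\lim_{n\to\infty}\frac{\log\operatorname{mod}_{\mathcal K}(n)}{\binom nk}$$
*exists, and it equals the supremum of $C(\mu)$ over the invariant measures concentrated on $\varphi$. Every number in $[0,e(\varphi))$ is the leading coefficient of an ergodic such measure. In particular, $e(\varphi)$ does not depend on the choices of $\mathcal F_0$ and $\mathcal F$.*

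*Proof.* Let $\mu$ be concentrated on $\varphi$, and represent it as in Theorem 1.1. Fix $n\ge k$, and let $\mathcal Z$ consist of all variables $\zeta_T$ except those indexed by $k$-subsets of $[n]$.

Given $\mathcal Z$, only the top types at those subsets remain random, and they are independent. So $H(G_n\mid\mathcal Z)=\binom nkC(\mu)$ by Theorem 1.2. By Lemma 1.5 and Fubini's theorem, for almost every value of $\mathcal Z$, every value of $G$ with positive conditional probability lies in $\mathcal K$. These structures differ only within $[n]$. Hence
$$\binom nkC(\mu)\le\log\operatorname{mod}_{\mathcal K}(n).\tag{1}$$

Conversely, take a family of $\operatorname{mod}_{\mathcal K}(n)$ structures that differ only within an $n$-set $A$. At most $bn^{k-1}$ atomic facts on $A$ are not part of a top type, where $b$ depends only on $L$. So at least $2^{-bn^{k-1}}\operatorname{mod}_{\mathcal K}(n)$ members of the family differ from one another only in top types. Fix one of them, $M$. By Lemma 3.2(a), each of these members has its top type at every $S$ in $\Lambda_M(S)$. Therefore
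$$\log\operatorname{mod}_{\mathcal K}(n)-bn^{k-1}\le\sum_{S\subseteq A,\ |S|=k}\log|\Lambda_M(S)|.\tag{2}$$

By (2) and Proposition 3.4, every nonnegative number below $\limsup_n\log\operatorname{mod}_{\mathcal K}(n)/\binom nk$ is the leading coefficient of an ergodic measure concentrated on $\varphi$. By (1), no leading coefficient exceeds the corresponding $\liminf$. ∎

**Corollary 3.6.** *Some invariant measure concentrated on $\varphi$ has positive leading coefficient if and only if two distinct members of $\mathcal K$ differ only in the top type at one $k$-set. In that case $e(\varphi)\ge k!/k^k$.*

*Proof.* If $C(\mu)>0$, the proof of (1) with $n=k$ gives two such members. Conversely, if two members differ only at $S$, apply Lemma 3.2(a) and then Proposition 3.4 with $A=S$. ∎

Call a structure **flexible** if it is isomorphic to a different structure obtained from it by changing the top type at one $k$-set.

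**Corollary 3.7.** *A countably infinite $L$-structure admits an invariant measure with positive leading coefficient if and only if it has trivial definable closure and is flexible.*

*In particular, a countably infinite graph is almost surely isomorphic to the sample from some graphon that is not random-free if and only if it has trivial definable closure and is isomorphic to a graph obtained from it by adding one edge.*

*Proof.* By [AFP16], a structure admitting any invariant measure has trivial definable closure. Given that property, let $\varphi$ be its Scott sentence. Then $\mathcal K$ is the class of its copies, and Corollary 3.6 applies.

For graphs, of two copies that differ at one pair, one is obtained from the other by adding an edge. The measures in Proposition 3.4 are ergodic, so they come from graphons. ∎

**Corollary 3.8.** *If the models of $\varphi$ are graphs, then $e(\varphi)=1-1/r$ for some $r\in\{1,2,\dots,\infty\}$. For a single graph with trivial definable closure, $r$ is the supremum of the sizes of the finite sets in which switching any one pair preserves the isomorphism type of the graph.*

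*Proof.* Free changes preserve $\varphi$, so each $\Lambda_M(S)$ has one or two elements. Let $r$ be the supremum of the sizes of finite sets, in members of $\mathcal K$, all of whose pairs have two free types. Proposition 3.4 gives $e(\varphi)\ge1-1/r$. By Turán's theorem, the right side of (2) is at most $(1-1/r)n^2/2$, which gives the reverse inequality. The description of $r$ for one graph follows from Lemma 3.2. ∎

The supremum need not be attained. The Rado graph together with infinitely many isolated vertices has $r=\infty$. But the only invariant measure on graphs with leading coefficient $1$ is the Erdős–Rényi measure with edge probability $1/2$.

For first-order theories, infinitary formulas can be dropped from the statements.

**Corollary 3.9.** *If $\varphi$ is the conjunction of a first-order theory, then Theorem 3.5 and Corollary 3.6 hold with $\mathcal K$ replaced by the class of its countably infinite models with trivial first-order definable closure.*

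*Proof.* This class contains $\mathcal K$. Conversely, let $M_0,\dots,M_t$ be members of it that differ only within a finite set $A$. Take a countable recursively saturated elementary extension $N_0$ of $M_0$ (see [BS76]), and obtain $N_i$ from $N_0$ by making the changes that give $M_i$ from $M_0$.

These changes are definable from $A$, so $N_i$ is a recursively saturated elementary extension of $M_i$. For $a\notin\bar b$, it realizes the recursive, finitely satisfiable type saying that $x\ne a$ and that $x$ and $a$ have the same type over $\bar b$. In a countable recursively saturated structure, tuples of the same type are conjugate. So $N_i$ has trivial definable closure and belongs to $\mathcal K$. ∎

## 4. Entropy functions and the number of types

We now turn to all scales of growth, including those at which the leading coefficient vanishes.

*For the rest of the paper, all invariant measures are ergodic, and are represented without $\zeta_\emptyset$.*

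For $M\in\mathcal K$, let $\pi_M(n)$ be the largest number of quantifier-free $1$-types over an $n$-set $B\subseteq M$ that are realized in $M\setminus B$. Each such type is realized infinitely often, so enlarging $B$ cannot reduce their number. Put $\pi_{\mathcal K}(n)=\max_{M\in\mathcal K}\pi_M(n)$.

Given a representation of $\mu$, write $\mathcal Z_J=(\zeta_T)_{\emptyset\ne T\subseteq J}$, and define
$$\tau(m):=H(G_{m+1}\mid\mathcal Z_{[m]}).$$
The upper bound on $\operatorname{Ent}(\mu)$ in the next lemma is an instance of a standard inequality for independent sources; compare [SA15].

**Lemma 4.1.** *The function $\tau$ is nondecreasing, and*
$$\sum_{m<n}\tau(m)\le\operatorname{Ent}(\mu)(n)\le n\,\tau(n-1).$$
*If $\mu$ is concentrated on $\varphi$, then $\tau(m)\le\log\pi_{\mathcal K}(m)$.*

*Proof.* The restriction of $G$ to $[m]\cup\{m+1\}$ uses no variable whose index contains $m$. So its conditional entropy given $\mathcal Z_{[m+1]}$ is $\tau(m)$, and hence $\tau(m+1)\ge\tau(m)$. The lower bound follows from the chain rule, since $H(G_{m+1}\mid G_m)\ge\tau(m)$.

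For the upper bound, put $Y_i=(\zeta_T)_{\max T=i}$. Since $G_n$ is a function of $Y_0,\dots,Y_{n-1}$,
$$H(G_n)=\sum_{i<n}I(G_n;Y_i\mid\mathcal Z_{[i]}).$$
The family $Y_i$ is independent of $\mathcal Z_{[n]\setminus\{i\}}$, which includes $\mathcal Z_{[i]}$. Therefore
$$I(G_n;Y_i\mid\mathcal Z_{[i]})=I(G_n,\mathcal Z_{[i]};Y_i)\le I(G_n,\mathcal Z_{[n]\setminus\{i\}};Y_i)=I(G_n;Y_i\mid\mathcal Z_{[n]\setminus\{i\}}).$$
The last term is at most $H(G_n\mid\mathcal Z_{[n]\setminus\{i\}})=\tau(n-1)$.

Finally, given $\mathcal Z_{[m]}$, the quantifier-free types over $[m]$ of the points $v\ge m$ are independent and identically distributed. The expected entropy of their distribution is $\tau(m)$. Almost surely every type in its support is realized in $G$, and $G\in\mathcal K$. So the support has at most $\pi_{\mathcal K}(m)$ elements. ∎

For lower bounds we use Shearer's inequality [CGFS86] in the following form. Let $(Y_i)$ be a finite family of discrete random variables, and let $J$ be an independent random set containing each index with probability at least $q$. Then the expectation over $J$ of $H((Y_i)_{i\in J})$ is at least $q$ times the entropy of the whole family.

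**Lemma 4.2.** *Let $M\in\mathcal K$. For $j$ in a countable set, let $N_j\ge1$ be integers and let $s_j,t_j>0$ satisfy $\sum_j(s_j+t_j)<1$. There is an admissible $\nu$ such that the distribution $\mu$ of $G(\nu)$ satisfies, for all $j$ and $m$,*
$$\tau(m)\ge s_j\bigl(1-e^{-t_j\lfloor m/k\rfloor/N_j}\bigr)^{k-1}\log\pi_M(N_j).\tag{3}$$
*If $s_j=t_j$ and $2k\le n\le N_j$, then, with $c_k=\frac12(8k)^{1-k}$,*
$$\operatorname{Ent}(\mu)(n)\ge c_k\,s_j^k\,(n/N_j)^{k-1}\,n\log\pi_M(N_j).\tag{4}$$

*Proof.* Fix $j$. Choose an $N_j$-set $B\subseteq M$ and a set $A\subseteq M\setminus B$ of $\pi_M(N_j)$ points with distinct types over $B$. In $\mathbb B$, choose disjoint open neighborhoods $U_a$, for $a\in A\cup B$, so that selecting any one point from each gives an embedding of $A\cup B$.

Let $\alpha_j$ be a nonatomic probability measure giving mass $1/|A|$ to each $U_a$ with $a\in A$. Define $\beta_j$ in the same way for $B$. Having done this for every $j$, choose an admissible $\nu\ge\sum_j(s_j\alpha_j+t_j\beta_j)$.

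Fix $j$ again and condition on $x_0,\dots,x_{m-1}$. Let $B'$ be the set of $b\in B$ such that $U_b$ contains one of these points. By concavity, the entropy of the type of $x_m$ over the sample is at least $s_j$ times the corresponding entropy for an $\alpha_j$-random point. The type of that point determines the type over $B'$ of a uniformly random $a\in A$.

An atomic formula about $a$ has at most $k-1$ parameters. Assign each parameter its own block of $\lfloor m/k\rfloor$ sample points. This shows that all the parameters lie in $B'$ with probability at least $(1-e^{-t_j\lfloor m/k\rfloor/N_j})^{k-1}$. Shearer's inequality, applied to the truth values of these atomic formulas, gives (3).

For (4), take $m=\lfloor n/2\rfloor$. Lemma 4.1 gives $\operatorname{Ent}(\mu)(n)\ge(n/2)\tau(m)$. Now use $\lfloor m/k\rfloor\ge n/(4k)$ and the inequality $1-e^{-z}\ge z/2$ for $0\le z\le1$. ∎

**Theorem 4.3.** *Let $E(n)$ be the supremum of $\operatorname{Ent}(\mu)(n)$ over the ergodic invariant measures concentrated on $\varphi$. For $n\ge2k$,*
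$$3^{-k}c_k\,n\log\pi_{\mathcal K}(n)\le E(n)\le n\log\pi_{\mathcal K}(n).$$
*Moreover,*
$$\limsup_{n\to\infty}\frac{E(n)}{n\log n}=\limsup_{n\to\infty}\frac{\log\pi_{\mathcal K}(n)}{\log n}.$$

*Proof.* The upper bounds follow from Lemma 4.1. For the first lower bound, use (4) with one index, $N=n$, $s=t=1/3$, and a structure attaining $\pi_{\mathcal K}(n)$.

For the second, fix a small $\varepsilon>0$. Use (3) with $s=1-2\varepsilon$, $t=\varepsilon$, $m=\lceil\varepsilon n\rceil$, $N=\lfloor\delta n\rfloor$, and a structure attaining $\pi_{\mathcal K}(N)$. If $\delta\in(0,1)$ is small enough in terms of $\varepsilon$ and $k$, then $\tau(m)\ge(1-3\varepsilon)\log\pi_{\mathcal K}(N)$ for large $n$. Lemma 4.1 gives
$$E(n)\ge(1-4\varepsilon-o(1))\,n\log\pi_{\mathcal K}(\lfloor\delta n\rfloor).$$
The numbers $\lfloor\delta n\rfloor$ run through all large integers, and $\log\lfloor\delta n\rfloor\sim\log n$. Let $\varepsilon\to0$. ∎

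Thus the constant at scale $n\log n$ is the VC density of the atomic formulas in one variable. The measures in this proof depend on $n$. The next theorem shows how little is lost by fixing one.

**Theorem 4.4.** *Let $M\in\mathcal K$, and let $\gamma\colon\mathbb N\to[0,\infty)$ tend to $0$. Each of the following holds for some ergodic invariant measure $\mu$ concentrated on $\varphi$ with $C(\mu)=0$.*

*(a) $\operatorname{Ent}(\mu)(n)=\Omega\bigl(n\log\pi_M(n)/(\log n)^{2k}\bigr)$.*

*(b) $\operatorname{Ent}(\mu)(n)\ge\gamma(n)\,n\log\pi_M(n)$ for infinitely many $n$.*

*(c) Provided $\log\pi_M(n)=\Omega(n^{k-1})$, we have $\operatorname{Ent}(\mu)(n)\ge\gamma(n)\,n^k$ for all large $n$.*

*Proof.* Apply (4), with $s_j=t_j$ for $j\ge1$.

For (a), take $N_j=2^j$ and $s_j=1/(4j^2)$, and use the index with $N_{j-1}<n\le N_j$.

For (b), take $s_j=4^{-j}$ and an increasing sequence $N_j\ge2k$ with $\gamma(N_j)\le c_ks_j^k$. Then put $n=N_j$.

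For (c), suppose $\log\pi_M(N)\ge cN^{k-1}$ for $N\ge N_0\ge2k$. Take $s_j=4^{-j}$ and an increasing sequence $N_j\ge N_0$ such that $\gamma(n)\le c\,c_ks_{j+1}^k$ for all $n>N_j$. For $N_j<n\le N_{j+1}$, use the index $j+1$. ∎

Applied to the Rado graph and hypergraphs, part (c) gives the growth rates of [HN13, Theorem 1.1] and [AFP18, Theorem 3.5]. The device of dividing the mass among rapidly increasing scales comes from [HN13].

## 5. Invariant measures concentrated on a single structure

*For the rest of this section, $M$ is countably infinite with trivial definable closure, and $\varphi$ is its Scott sentence. A "measure on $M$" is an ergodic invariant measure concentrated on the copies of $M$.*

Distinct elements $a,b$ are **twins** if they have the same quantifier-free type over $M\setminus\{a,b\}$. When $\pi_M$ has polynomial growth, twins decide whether a single measure can reach the order $n\log n$.

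**Lemma 5.1.** *If every element has a twin and $\pi_M$ is unbounded, then every measure on $M$ has entropy function $o(n\log\pi_M(n))$.*

*Proof.* Let $P$ be the set of even numbers. Given $\mathcal Z_P$, the quantifier-free types over $P$ of the odd numbers are independent with a common distribution $\lambda$.

Almost surely $1$ has a twin in $G$. The events that $v$ is a twin of $1$, for $v\ne1$, are exchangeable, so almost surely $1$ has an odd twin. Thus the first of these independent types is almost surely repeated. It follows that $\lambda$ is almost surely purely atomic.

Let $\lambda_m$ be the induced distribution on types over the first $m$ elements of $P$. Then $\tau(m)=\mathbb E\,H(\lambda_m)$, and $\lambda_m$ almost surely has at most $\pi_M(m)$ atoms. Let $\eta_t$ be the mass outside the $t$ heaviest atoms of $\lambda$. Conditioning on which of these atoms occurs, if any, gives
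$$H(\lambda_m)\le\log(t+1)+\eta_t\log\pi_M(m).$$
Since $\eta_t\to0$ and $\pi_M(m)\to\infty$, the ratio $H(\lambda_m)/\log\pi_M(m)$ tends to $0$ almost surely. It is bounded by $1$, so $\tau(m)=o(\log\pi_M(m))$. Apply Lemma 4.1. ∎

**Lemma 5.2.** *If some element has no twin, then for every $\varepsilon>0$ some measure $\mu$ on $M$ satisfies $\operatorname{Ent}(\mu)(n)\ge(1-\varepsilon)n\log n$ for all large $n$.*

*Proof.* Having no twin is a first-order property, so it defines a nonempty open set $U_\emptyset$ in $\mathbb B$. We choose nonempty open sets $U_\sigma$ for all finite binary strings $\sigma$.

Given $U_\sigma$, take two of its points. They are not twins, so they are separated by an atomic formula $\rho_\sigma(x,\bar b)$ whose parameters are at most $k-1$ other points. By local constancy, there are open sets $U_{\sigma0},U_{\sigma1}$ and open neighborhoods $W_{\sigma,i}$ of the parameters such that $\rho_\sigma$ holds on $U_{\sigma0}\times\prod_iW_{\sigma,i}$ and fails on $U_{\sigma1}\times\prod_iW_{\sigma,i}$. We may take $U_{\sigma0}$ and $U_{\sigma1}$ to have disjoint closures inside $U_\sigma$, and diameters at most $2^{-|\sigma|}$ in a complete metric.

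Let $\alpha$ be the coin-tossing measure on the resulting Cantor set. Choose a nonatomic probability measure $\beta$ with
$$\beta(W_{\sigma,i})\ge\frac{2^{-|\sigma|}}{2k(|\sigma|+1)^2}$$
for all $\sigma$ and $i$. This is possible because the bounds sum to less than $1$. For small $\delta>0$, take an admissible $\nu\ge(1-2\delta)\alpha+\delta\beta$.

Put $\ell=\lfloor(1-\delta)\log m\rfloor$. There are at most $km$ sets $W_{\sigma,i}$ with $|\sigma|<\ell$, and each has $\nu$-measure at least $\delta m^{\delta-1}/(2k\ell^2)$. So $m$ sample points meet all of them with probability $1-o(1)$. On that event, the type of an $\alpha$-random point over the sample determines its first $\ell$ binary digits. By concavity of entropy,
$$\tau(m)\ge(1-3\delta-o(1))\log m.$$
Sum over $m<n$ using Lemma 4.1. ∎

Say that $M$ has **quantifier-free NIP** if the following holds for each atomic formula $\rho(x;\bar y)$ with $x$ a single variable: there is a bound on the number of its instances for which all truth patterns can be realized. In that case $\pi_M$ is polynomially bounded, by the Sauer–Shelah lemma [Sau72], [She72]. Otherwise $\pi_M(n)\ge2^{\lfloor n/(k-1)\rfloor}-n$, so $\log\pi_M(n)=\Omega(n)$.

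**Theorem 5.3.** *Exactly one of the following cases holds. In each, $\varepsilon>0$ and the function $\gamma(n)\to0$ are arbitrary, and the bounds refer to the entropy functions of measures on $M$.*

1. *$\pi_M$ is bounded, with maximum $q$. Every measure has entropy at most $n\log q$, and some measure has entropy at least $(1-\varepsilon)n\log q$ for all large $n$.*
2. *$M$ has quantifier-free NIP, $\pi_M$ is unbounded, and every element has a twin. Every measure has entropy $o(n\log n)$, and some measure has entropy at least $\gamma(n)\,n\log n$ for infinitely many $n$.*
3. *$M$ has quantifier-free NIP, and some element has no twin. Every measure has entropy $O(n\log n)$, and some measure has entropy at least $(1-\varepsilon)n\log n$ for all large $n$.*
4. *$M$ does not have quantifier-free NIP and is not flexible. Every measure has entropy $o(n^k)$, and some measure has entropy at least $\gamma(n)\,n^2$ for infinitely many $n$. When $k=2$, this can be achieved for all large $n$.*
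5. *$M$ is flexible. Every measure has entropy $O(n^k)$, and some measure has entropy $\Theta(n^k)$.*

*Proof.* In case 1, use Lemma 4.1 and (3), with a fixed $N$ such that $\pi_M(N)=q$ and with $s$ close to $1$.

In case 2, the upper bound is Lemma 5.1. For the lower bound, note that since $\pi_M$ is unbounded, any finite $B$ lies in a finite set over which more types are realized. So two points with the same type over $B$ are separated by an atomic formula with at most $k-1$ other parameters. Adding these parameters to $B$ increases the number of types. Hence $\pi_M(n)\ge\lfloor n/(k-1)\rfloor$, and Theorem 4.4(b) applies.

Case 3 follows from Theorem 4.3 and Lemma 5.2. Case 4 follows from Corollary 3.7 and Theorem 4.4(b),(c). Case 5 follows from Corollary 3.7 and Theorem 3.5.

The five hypotheses are exhaustive. The entropy bounds show that a flexible structure cannot have quantifier-free NIP, and that an element without a twin forces $\pi_M$ to be unbounded. So the hypotheses are mutually exclusive. ∎

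All five cases occur for $k=2$. Examples, in order, are:

1. the complete $q$-partite graph with infinite parts;
2. the disjoint union of infinitely many infinite cliques;
3. the order $(\mathbb Q,<)$;
4. the Henson triangle-free graph;
5. the Rado graph.

The Henson graph is not flexible because any two nonadjacent vertices have a common neighbor. This recovers the observation of [PV10] that its graphons are random-free. Case 4 shows that their entropy functions nevertheless come arbitrarily close to quadratic growth.

In higher arity, case 4 contains a continuum of growth rates.

**Proposition 5.4.** *For each $\beta\in(1,2)$ there is a structure $M$ with one ternary relation and trivial definable closure such that $\log\pi_M(n)=\Theta(n^\beta)$. Every measure on $M$ has entropy $O(n^{1+\beta})$, and some measure has entropy $n^{1+\beta-o(1)}$.*

*Proof.* Fix a large integer $D>2/(2-\beta)$. Consider the random graph on $N$ vertices with edge probability $N^{\beta-2}$. With probability $1-o(1)$, it has at least $N^\beta/4$ edges and no $K_{D,D}$. The probability that, for some $n$, an $n$-set spans at least $Dn^\beta$ edges is at most
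$$\sum_{n=1}^N\Bigl(\frac{eN}n\Bigr)^n\Bigl(\frac eD\Bigl(\frac nN\Bigr)^{2-\beta}\Bigr)^{Dn^\beta}\le\sum_{n\ge1}\bigl(e(e/D)^D\bigr)^n<\frac12 .$$
Choose a graph with all three properties for each large $N$, and let $\Gamma$ be their disjoint union.

Form a structure whose elements are the vertices of $\Gamma$ and the finite sets $F$ of edges of $\Gamma$, with $R(F,y,z)$ holding exactly when $\{y,z\}\in F$. Obtain $M$ by replacing each element with infinitely many copies. Permuting the copies of an element is an automorphism, so $M$ has trivial definable closure.

Over an $n$-set $B$, the copies of edge sets realize at most $2^{Dn^\beta}$ types. For large $n$ and suitable $B$, they realize at least $2^{n^\beta/4}$.

At most $D\binom nD$ vertices of $\Gamma$ have $D$ or more neighbors represented in $B$. The type of a copy of any other vertex is determined by its fewer than $D$ such neighbors, together with one subset of $B$ for each. So copies of vertices realize only $2^{O(n)}$ types. Thus $\log\pi_M(n)=\Theta(n^\beta)$, and Theorems 4.3 and 4.4(a) give the entropy bounds. ∎

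For $k\ge3$, a measure with leading coefficient $0$ need not be sampled from a Borel structure, as an example in [AFP18, §3] shows. It would be interesting to characterize the structures all of whose ergodic invariant measures are sampled in this way. Corollary 3.7 answers this for graphs; we leave the higher-arity case open.
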